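# On the limits of coupling for independent sets and matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Greenhill used path coupling to prove rapid mixing of a Markov chain which inserts, deletes and drags the vertices of an independent set, when the maximum degree is Δ and λ ≤ 2/(Δ−2). We give two families of graphs on which such chains mix in O(n log n) steps, although every Markovian coupling started from a typical pair of states needs exp(Ω(n)) steps to meet. In both families Δ is a sufficiently large constant. The first consists of random regular graphs at λ = c/Δ, for any fixed 0 < c < e. Here coupling fails once the ratio of the drag and insertion probabilities exceeds an explicit function of c. The second consists of line graphs of random regular graphs. Here coupling fails for every drag probability when (12+ε)/Δ ≤ λ ≤ 1. This includes the Jerrum–Sinclair chain for uniformly random matchings. If 200/Δ ≤ λ ≤ 1 then coupling still fails after moves along alternating paths of bounded length are added, with any weights depending only on length. All these bounds allow the coupling to be planned in blocks of up to ξn steps, for a small constant ξ > 0.

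## 1 Introduction

Let G be a graph with n vertices and maximum degree Δ, and let 𝓘(G) be the set of its independent sets. The hard-core model with parameter λ > 0 is the distribution π on 𝓘(G) with π(X) proportional to $\lambda^{|X|}$. When G is the line graph of a graph Γ, this is the monomer–dimer model on the matchings of Γ.

Dyer and Greenhill [11] added a *drag* move to the insert/delete chain for π. A drag carries an occupied vertex to one of its neighbours. With the drag probability set to a quarter of the insertion probability, they obtained a path coupling for all λ ≤ 2/(Δ−2), roughly twice the range which the same argument gives without drags. They also noted that on line graphs their chain is essentially the Jerrum–Sinclair chain for matchings [14].

The mixing time is now understood by other methods. Following Anari, Liu and Oveis Gharan [1], Chen, Liu and Vigoda [7] proved an O(n log n) bound for the insert/delete chain when Δ is fixed and λ is below $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$, which is slightly more than e/Δ. Just above this value, mixing can be slow [17]. On line graphs of bounded degree, the bound of [7] holds for every fixed λ.

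One might hope to recover these results by continuing in the direction of [11], with more drags, longer moves, or a better metric. We prove two limits to this approach.

The first concerns the drag probability. Let λ = c/Δ with c < e, and write c = θe^θ. Suppose that the drag probability exceeds (1+θ)/(2θ²) times the insertion probability by a fixed factor. Then, on a random regular graph of large constant degree, no Markovian coupling brings a typical pair of states together in subexponential time (Theorem 4.1). This happens even inside the range of [11]. Consequently the comparison method of [11, Section 5] can prove rapid mixing of a chain which has no efficient Markovian coupling.

The second concerns line graphs, and is our main result (Theorem 5.1). For matchings of a random regular graph of large constant degree, all Markovian couplings fail when (12+ε)/Δ ≤ λ ≤ 1, whatever the drag probability. So on line graphs the range of [11] is within a factor 6+o(1) of the best which a Markovian coupling could give, although the chain is rapidly mixing for every fixed λ. Longer moves do not change the order of this limit. For each k and all large enough Δ, the same conclusion holds from 200/Δ onwards for chains which switch alternating paths of length at most k, with weights depending only on length. The constant 200 does not depend on k.

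The closest earlier work is that of Kumar and Ramesh [16]. They proved an exponential lower bound for all Markovian couplings of the chain on *perfect and near-perfect* matchings of a certain *dense* bipartite graph. We take from them the plan of showing that two nearby copies drift apart under any coupling. We know of no earlier bound of this kind for the chain on all matchings of a bounded-degree graph. Other gaps between Markovian coupling and mixing appear in [3, 5, 18]. For colourings, barriers are known for one-step Hamming contraction of flip chains [6] and for bounding chains [9]. Our bounds place no restriction on the metric or on the form of the Markovian coupling.

Two further ideas are borrowed. Using the local statistics of typical states in a coupling argument goes back to Dyer and Frieze [10]. Bounding all couplings at once by a Lipschitz function is the easy half of Kantorovich duality. The main new ingredient is the nonlinear Lipschitz function of Section 5.1.

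Section 2 describes the chains. Section 3 gives a criterion for the failure of coupling, together with the facts about random graphs needed to apply it. The two theorems are proved in Sections 4 and 5, and some consequences are drawn in Section 6.

### 1.1 A review of Markovian couplings

Let h be a positive integer. An *h-step Markovian coupling* of a chain is a process (X_t, Y_t) with the following property. For each j ≥ 0, conditional on the joint history up to time jh, each of the two components performs its next h steps according to the law of the chain. Within a block of h steps, the components may depend on each other in any way.

The case h = 1 is a *Markovian* (also called causal or co-adapted) coupling. Such a coupling may use the whole past. Path coupling [4] produces a Markovian coupling, whichever metric is used. Note that an h-step Markovian coupling is also an h′-step Markovian coupling for every multiple h′ of h.

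Write X ⊕ Y for the symmetric difference of X and Y.

**Definition 1.1** Let ξ > 0. A chain on 𝓘(G) is *ξ-resistant* if there is a set of initial pairs, of (π×π)-measure at least 1 − e^{−ξn}, from each of which every h-step Markovian coupling with 1 ≤ h ≤ ξn satisfies

$$\operatorname{Prob}\big[\,|X_t\oplus Y_t|\ge \xi n\ \text{ for all } t\le e^{\xi n}\,\big]\ \ge\ 1-e^{-\xi n}.$$

## 2 Known Markov chains and a common generalisation

Fix weights w₁ > 0 and w₂, …, w_k ≥ 0, independent of n. The *cluster chain of order k* with these weights has transition probabilities

$$P(X,X')=\frac{w_\ell\,\lambda^{|X'\setminus X|}}{n}$$

whenever X, X′ ∈ 𝓘(G) and X ⊕ X′ induces a connected subgraph with ℓ vertices, 1 ≤ ℓ ≤ k. With the remaining probability it stays at X. We assume that the weights are small enough for this to make sense.

The chain is reversible with respect to π. We call nP(X,X′) the *rate* of the move, and put Q = n(P − I). When k = 2, the number a = w₂/w₁ is the *drag ratio*.

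The following chains all have order two.

- The chain 𝓜_a, with w₁ = 1/(1+λ) and drag ratio 0 ≤ a ≤ (1+λ)/λ. These chains form the family of [11, Remark 3.1]. The insert/delete chain is 𝓜₀ and the Dyer–Greenhill chain is 𝓜_{1/4}.
- The Luby–Vigoda chain (see [11, Section 2]) on a regular graph, with w₁ = 2/(1+2λ) and a = 1/Δ.
- The Jerrum–Sinclair chain [14] on a line graph, with w₁ = min{1, 1/λ}/2 and w₂ = 1/(2λ).

**Theorem 2.1** (Chen, Liu and Vigoda [7]) *Fix Δ ≥ 3 and λ > 0. Suppose that λ < λ_c(Δ), or that G is a line graph. Then the log-Sobolev constant of the insert/delete chain is Ω(1/n), where the implied constant depends only on Δ and λ.*

By the standard Herbst argument, under the same hypotheses there is a constant c₀ = c₀(Δ,λ) > 0 such that

$$\pi\big(g\ge \mathbf E_\pi g+un\big)\le e^{-c_0u^2n}\tag{1}$$

for all u > 0 and all g satisfying |g(X) − g(Y)| ≤ |X ⊕ Y|.

**Remark 2.1** The Dirichlet form of a cluster chain is at least w₁(1+λ) times that of the insert/delete chain. Hence, by Theorem 2.1 and [8], a cluster chain whose holding probabilities are bounded away from zero has mixing time O(n log n) under these hypotheses.

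This applies to all the chains listed above. The Luby–Vigoda chain holds with probability at least min{1,λ}/(1+2λ), and the Jerrum–Sinclair chain with probability at least 1/2. For 𝓜_a, at least n/(Δ+1) vertices are occupied or have no occupied neighbour. When one of these is chosen, the chain holds with probability at least min{1,λ}/(1+λ).

## 3 A criterion for the failure of coupling

Say that f : 𝓘(G) → ℝ is *C-local* if it is a sum of terms f_v, one for each vertex v, where |f_v| ≤ C and f_v depends only on the state within distance C of v.

**Lemma 3.1** *Fix Δ, λ, the weights of a cluster chain, and positive constants C, δ, κ. There is ξ > 0 such that the following holds for all large n. Let Φ be a metric on 𝓘(G) with |X ⊕ Y| ≤ Φ(X,Y) ≤ C|X ⊕ Y|, and let 𝒢 ⊆ 𝓘(G). Suppose that*

*(i) both π(𝒢) and (π×π)(Φ ≥ δn) are at least 1 − e^{−κn};*

*(ii) whenever X, Y ∈ 𝒢 and δn ≤ Φ(X,Y) ≤ 2δn, there is a C-local function f, which is 1-Lipschitz with respect to Φ, such that*

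$$f(X)-f(Y)=\Phi(X,Y),\qquad Qf(X)-Qf(Y)\ge\kappa n .$$

*Then the chain is ξ-resistant.*

**Proof.** Moves and degrees are bounded, so if f is C-local then Qf is local with a larger constant. Hence |Qf(Z) − Qf(Z′)| ≤ C′|Z ⊕ Z′| for some constant C′ ≥ C. Put μ = min{δ,κ}/(4kC′). We shall take ξ ≤ μ/2. After replacing h by a multiple, we may therefore assume that μn/2 ≤ h ≤ μn. During one block each copy changes at most kμn vertices, so Φ changes by at most δn/2.

Consider a block which starts at a pair (X₀,Y₀) as in (ii), and let f be the corresponding function. Throughout the block, Qf(X_t) − Qf(Y_t) ≥ κn/2. The process

$$U_t=f(X_t)-f(X_0)-\frac1n\sum_{i<t}Qf(X_i)$$

is a martingale with respect to the history of the first copy within the block, and its increments are at most 2Ck in absolute value. Define V_t in the same way from the second copy. Then

$$\Phi(X_h,Y_h)\ \ge\ f(X_h)-f(Y_h)\ \ge\ \Phi(X_0,Y_0)+\kappa h/2+U_h-V_h .$$

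Apply Azuma's inequality to each copy separately. It shows that U_h ≥ −κh/4 and V_h ≤ κh/4, except with probability e^{−Ω(n)}, however the copies are coupled. Say that the block *fails* in the exceptional case. If it does not fail then Φ is no smaller at its end than at its start.

Now start from a pair with Φ ≥ δn, and let T = ⌊e^{ξn}⌋. Suppose that both copies stay in 𝒢 until time T and that no block fails. A block starting with Φ > 2δn ends with Φ > δn. So, by induction, Φ ≥ δn at the start of every block, and |X_t ⊕ Y_t| ≥ δn/(2C) for all t ≤ T.

The probability that some block fails is at most Te^{−Ω(n)}. Let p(x) be the probability that the chain started at x is outside 𝒢 at some time t ≤ T. This does not depend on the coupling, and stationarity gives E_π p ≤ (T+1)e^{−κn}. If ξ ≤ κ/4, Markov's inequality shows that p(x) ≤ e^{−κn/4} outside a set of measure 2e^{−κn/2}. Together with (i), this proves the lemma for small enough ξ. □

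### 3.1 Random regular graphs

From now on Γ is a uniformly random d-regular graph on N vertices. The degree d is a large constant, and "a.a.s." means with probability tending to 1 as N → ∞, with dN even. We use two standard facts [19]. The pairing model gives a simple graph with probability bounded away from zero. For each fixed R, a.a.s. the ball of radius R induces a tree at all but o(N) vertices.

Let A be a set of vertices of Γ, let z ∈ A and let e be an edge at z. Call the pair (z,e) *clear* if no path of length at most 2k which starts at z along e ends at another vertex of A.

**Lemma 3.2** *Fix k, and let d ≥ 162. A.a.s., every set A with |A| ≤ d^{−28k}N has at most 5|A| pairs which are not clear.*

**Proof.** Put α = 1/(8k). We first show that a.a.s. every set of q ≤ d^{−24k}N vertices spans at most (1+α)q edges. Expose the partners of its dq points in the pairing model one at a time. Each lies in the set with conditional probability at most 2q/N. Hence the expected number of offending sets of size q is at most

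$$\Big(\frac{eN}{q}\Big)^q\Big(\frac{2edq}{N}\Big)^{(1+\alpha)q}\le\big(81d^2(q/N)^{\alpha}\big)^q .$$

This is at most 2^{−q}, and it tends to zero for each fixed q. So the sum over q tends to zero.

Now suppose that A has B pairs which are not clear. Choose a witnessing path for each, and form the graph consisting of A and these paths. It has q ≤ |A| + 2kB ≤ (1+2kd)|A| ≤ d^{−24k}N vertices. The degrees in A sum to at least B, and all other degrees are at least two. Therefore

$$B/2+q-|A|\le(1+\alpha)q .$$

This gives B/2 − |A| ≤ αq ≤ |A|/4 + B/4, and so B ≤ 5|A|. □

We work in two settings. In each, we describe the neighbourhood of a vertex z of Γ under the unique Gibbs measure on the infinite d-regular tree. If the ball of radius R about z is a tree, then the law under π of the state within distance two of z approaches its law on the infinite tree as R → ∞, uniformly in Γ. See [15] for the first setting and [2] for the second. Put η = d^{−1/16}.

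**Setting I.** Here G = Γ, k = 2 and λ = c/d, where 0 < c < e is fixed. Define θ ∈ (0,1) by θe^θ = c. For z ∈ X, let ν_j(z) be the number of neighbours of z having exactly j occupied neighbours other than z.

On the tree, given that z is occupied, the vertices at distance two are independently occupied with probability φ, where φ/(1−φ) = λ(1−φ)^{d−1}. Thus ν₀ and ν₁ are binomial, with means d(1−φ)^{d−1} and d(d−1)φ(1−φ)^{d−2}. Call z *balanced* if it is unoccupied, or if ν₀ and ν₁ are both within ηd of these means. Since dφ → θ as d → ∞, an occupied balanced vertex satisfies

$$\lambda\nu_0=\theta+o(1),\qquad \lambda\nu_1=\theta^2+o(1)\qquad(d\to\infty).\tag{2}$$

**Setting M.** Here G is the line graph of Γ, so that n = dN/2 and Δ = 2(d−1). We assume that 12/Δ ≤ λ ≤ √d, and define s > 0 by

$$s(1+s)=\lambda(d-1)=\lambda\Delta/2 .$$

Then 2 ≤ s ≤ d^{3/4}. A vertex of Γ is *exposed* if the matching does not cover it.

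On the tree, condition on the partner of z, or on z being exposed. The other neighbours of z are then independently exposed with probability ρ, where ρ = 1/(1+λ(d−1)ρ); that is, ρ = 1/(1+s). Note that (d−1)ρ = s/λ and (d−1)(1−ρ) = s²/λ. Call z *balanced* if its numbers of exposed and matched neighbours are within a factor 1 ± η of s/λ and s²/λ respectively. For large d we have

$$s/\lambda\ge d^{1/4}/3,\qquad\text{and hence}\qquad \lambda\le\eta s.\tag{3}$$

In either setting, call z *typical* in X if the ball of radius 2k about z in Γ induces a tree, all of whose vertices are balanced. Let 𝒢 be the set of states in which at most exp(−d^{1/10})N vertices of Γ are not typical. Put δ = d^{−30k}.

**Lemma 3.3** *In either setting, let d be large in terms of k (and c, in Setting I). There is κ > 0 such that a.a.s. both π(𝒢) and (π×π)(|X ⊕ Y| ≥ δn) are at least 1 − e^{−κn}.*

**Proof.** By Chernoff's bound, with (3) in Setting M, a vertex of the infinite tree is unbalanced with probability exp(−Ω(d^{1/8})). By local convergence, a.a.s. the expected number of unbalanced vertices under π is at most exp(−Ω(d^{1/8}))N. Adding or removing one element of X changes the number of unbalanced vertices by at most 2d². So (1) shows that this number is at most exp(−d^{1/9})N with probability 1 − e^{−Ω(n)}. Each unbalanced vertex lies in at most 2d^{2k} balls of radius 2k, and only o(N) of these balls contain a cycle. This proves the first claim.

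For the second, let b ≥ n/(Δ+1) be the size of a largest independent set of G. The partition function is at least (1+λ)^b, and every state has weight at most max{1,λ}^b. Since min{λ,1/λ} ≥ d^{−2}, every state has probability at most exp(−n/(4d³)). A Hamming ball of radius δn contains at most (e/δ)^{δn} states, so its probability is e^{−Ω(n)}. □

Thus condition (i) of Lemma 3.1 holds in both settings. In checking (ii), we shall use a set A of vertices of Γ with Φ/3 ≤ |A| ≤ Φ. For δn ≤ Φ ≤ 2δn this gives δN/3 ≤ |A| ≤ d^{−28k}N. So Lemma 3.2 applies to A and to its subsets. Moreover, for large d,

$$\text{each state in }\mathcal G\text{ has at most }\eta d^{-3k}|A|\text{ vertices which are not typical.}\tag{4}$$

## 4 Raising the drag probability

**Theorem 4.1** *Fix 0 < c < e and ε > 0, and let θe^θ = c. Let Δ be a sufficiently large constant and let λ = c/Δ. Consider any cluster chain of order two with drag ratio*

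$$a\ \ge\ (1+\varepsilon)\,\frac{1+\theta}{2\theta^2}.$$

*There is ξ > 0 such that, a.a.s., this chain is ξ-resistant on a random Δ-regular graph.*

**Proof.** We are in Setting I, and a > 1 because θ < 1. Take Φ to be the Hamming distance. Let X, Y ∈ 𝒢 satisfy δn ≤ Φ(X,Y) ≤ 2δn, and put A = X ⊕ Y.

Let 1_u be the indicator that u is occupied, and put b_u = Q1_u/w₁. If u ∈ Z then b_u(Z) = −1 − aλν₀(u). If u ∉ Z then b_u(Z) is λ, aλ or 0, according as u has zero, one or more neighbours in Z.

Define f = Σ_u σ_u 1_u, where σ_u = 1 on X∖Y, σ_u = −1 on Y∖X, and elsewhere σ_u is the sign of b_u(X) − b_u(Y). Then f is local and 1-Lipschitz, f(X) − f(Y) = |A|, and

$$\frac{Qf(X)-Qf(Y)}{w_1}=\sum_{v\in A}\sigma_v\big(b_v(X)-b_v(Y)\big)+\sum_{u\notin A}\big|b_u(X)-b_u(Y)\big|.\tag{5}$$

Consider v ∈ X∖Y, and evaluate ν₀(v) and ν₁(v) in X. Vertices of Y∖X are treated symmetrically. The term of v in the first sum is at least −1 − aλν₀(v) − aλ, which is always at least −a(2+c).

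Suppose that v is typical in X and that (v,vu) is clear. Then u ∉ A, and v is the only neighbour of u in A. Two cases contribute to the second sum.

- The vertex u has no other occupied neighbour. Then b_u(X) = aλ and b_u(Y) = λ, so u contributes (a−1)λ.
- The vertex u has exactly one other occupied neighbour x. Then x can be dragged to u in Y but not in X, so u contributes aλ. No other neighbour of x is adjacent to A, because the pair is clear and the ball about v is a tree. So ν₀(x) is larger by exactly one in Y than in X, and x also contributes aλ.

No vertex is counted twice. For two pairs at the same v this follows from the tree condition. For pairs at different vertices, a repetition would give a path of length at most four which contradicts clearness.

If all pairs at a typical v were clear, the total attributed to v would be at least 2aλν₁(v) − λν₀(v) − 1 − aλ. Each pair which is not clear costs at most 2aλ, and there are at most 5|A| such pairs. Using (2) and (4) in (5), we obtain

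$$\frac{Qf(X)-Qf(Y)}{aw_1}\ \ge\ \Big(2\theta^2-\frac{1+\theta}{a}-o(1)\Big)|A|,$$

where the o(1) term tends to zero as d → ∞, uniformly in a. For large d the right-hand side is at least θ²εδn/(1+ε). Lemmas 3.1 and 3.3 complete the proof. □

**Remark 4.1** The quantity (1+θ)/(2θ²) tends to 1 as c → e. So for every fixed drag ratio a > 1 and all large Δ, Markovian coupling fails at some λ strictly below λ_c(Δ).

## 5 Markov chains for matchings

On a line graph, a cluster chain of order k switches an alternating path or cycle of Γ with at most k edges.

**Theorem 5.1** *Fix ε > 0 and k ≥ 1. Let d be a sufficiently large constant, let Δ = 2(d−1), and let λ ≤ √d. Suppose that either*

*(a) k ≤ 2 and λ ≥ (12+ε)/Δ, or*

*(b) λ ≥ 200/Δ.*

*For every cluster chain of order k there is ξ > 0 such that, a.a.s., the chain is ξ-resistant on the line graph of a random d-regular graph.*

The Hamming distance is no longer a suitable choice of Φ. A long path in X ⊕ Y loses edges along its whole length and grows only at its ends. However, removing an inner edge creates two new ends, so we choose a metric which also charges for ends.

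A linear test function is not enough either. A move at an edge of X ⊕ Y acts on both sides of that edge, and a single move of the other copy can usually match it on only one side. The test function below records this through the minimum of the two sides.

We are in Setting M. Put s_* = 2 in case (a) and s_* = 19/2 in case (b). Since 2·3 = 6 and (19/2)(21/2) < 100, there is ζ ∈ (0,1), depending only on ε, with s − s_* ≥ ζs. Let

$$\gamma=\frac{\zeta}{2(k+1)},\qquad \beta=1+\gamma .$$

### 5.1 A metric and a test function

A *site* is an edge or a vertex of Γ. Edges have weight 1 and vertices have weight β. For a matching Z, let Ẑ consist of its edges and its exposed vertices. Every vertex of Γ is covered by exactly one site of Ẑ. Define Φ(X,Y) to be the weight of X̂ ⊕ Ŷ. This is a metric, and |X ⊕ Y| ≤ Φ(X,Y) ≤ 5|X ⊕ Y|.

Fix X, Y ∈ 𝒢 with δn ≤ Φ(X,Y) ≤ 2δn. Put

$$D^+=\hat X\setminus\hat Y,\qquad D^-=\hat Y\setminus\hat X,\qquad D=D^+\cup D^- .$$

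Let A be the set of vertices covered by different sites in X̂ and Ŷ. Each z ∈ A is covered by exactly one site of D⁺ and exactly one site of D⁻. Call z *lone* if it is exposed in exactly one of X and Y. Let M be the number of lone vertices and let m = |X ⊕ Y|. Then

$$m=|A|-M/2,\qquad \Phi(X,Y)=m+\beta M,$$

and so Φ/3 ≤ |A| ≤ Φ, as was required for (4).

For z ∈ A, let the *region* R_z consist of the following sites:

- (R1) the vertex z, if it is not lone;
- (R2) all edges, and all vertices other than z, of the paths of length at most k which leave z along an edge e with (z,e) clear;
- (R3) if z is lone, each neighbour u ∉ A whose only lone neighbour is z, together with the edge zu.

For a matching Z, let r_z(Z) be the weight of (Ẑ ⊕ X̂) ∩ R_z. For σ ∈ D put

$$f_\sigma(Z)=\begin{cases}\mathbf 1[\sigma\in\hat Z]+\min\{r_z(Z),\,r_{z'}(Z)\}&\text{if }\sigma\text{ is an edge }zz',\\[2pt] \beta\,\mathbf 1[\sigma\in\hat Z]+\min\{r_z(Z),\,2+\beta\}&\text{if }\sigma\text{ is a vertex }z,\end{cases}$$

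and define

$$f=\sum_{\sigma\in D^+}f_\sigma-\sum_{\sigma\in D^-}f_\sigma .$$

**Lemma 5.2** *The regions are disjoint from each other and from D. The function f is C-local for some C = C(d,k), it is 1-Lipschitz with respect to Φ, and f(X) − f(Y) = Φ(X,Y). Exchanging X and Y replaces f by −f.*

**Proof.** Every vertex supplied by (R2) or (R3) lies outside A, and every edge so supplied has such a vertex of the same region as an end. Hence the regions avoid D. For disjointness it is enough to consider a vertex u ∉ A lying in R_z and R_{z′}, with z ≠ z′. It cannot belong to both by (R3), so suppose that it belongs to R_z by (R2). Follow the path from z to u, and then the path from u to z′. This walk has length at most 2k and its inner vertices avoid A. It therefore contains a path from z to z′ beginning with a clear pair, which is impossible.

Since X̂ and Ŷ agree on every region, r_z is unchanged if X is replaced by Y in its definition. In particular r_z(X) = r_z(Y) = 0. This gives the value of f(X) − f(Y) and the symmetry. Locality is immediate from the definition.

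Finally, regard f as a function of an arbitrary set of sites, and toggle one site. A site of D changes only its own indicator term. A site of R_z changes only r_z, which appears in exactly one term with a plus sign and one with a minus sign. Both terms are nondecreasing and 1-Lipschitz in r_z, so their difference changes by at most the weight of the site. All other sites have no effect. □

### 5.2 The rates of the moves

Suppose that a move has no vertex in A. It is then available from X exactly when it is available from Y, with the same rate and the same change in f. Such moves cancel in Qf(X) − Qf(Y). By the symmetry in Lemma 5.2, it remains to study the moves from X which meet A. In what follows, implied constants depend only on k.

An *arm* of length i ≥ 0 at z is a path from z whose edges lie alternately outside and inside X, beginning outside, and which ends at an exposed vertex if i is odd. Its *mass* is λ^{⌈i/2⌉}.

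Suppose that z is typical in X and that i ≤ k, and build an arm two edges at a time. Each pair of edges is determined by a matched neighbour of the current end, other than its own partner. By balance and (3), this choice contributes a factor (1+O(η))s² to the mass. A final single edge contributes (1+O(η))s. Hence

$$\text{the arms of length } i \text{ at } z \text{ have total mass } (1+O(\eta))\,s^i.\tag{6}$$

Those with a prescribed first edge have mass at most λ ≤ ηs if i = 1, and mass O(λs^{i−2}) = O(ηs^{i−1}) if i ≥ 2.

Fix ℓ ≤ k and put F_ℓ = w_ℓ s^{ℓ−1}. Consider a move with ℓ edges which meets A, and does so only in typical vertices. It is a path, because it lies in a tree. If it contains z ∈ A then it removes the site of D⁺ which covers z. So it has one of the following forms.

1. It is an arm of length ℓ at a vertex z ∈ D⁺.
2. It is an edge zz′ ∈ D⁺, together with arms of lengths i at z and j at z′, where i + j = ℓ − 1.

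Conversely, when z (and z′) are typical, every such choice of arms is a move. By (6), the moves of form 1 at z have total rate (1+O(η))sF_ℓ. The moves of form 2 at zz′ have total rate (1+O(η))F_ℓ for each (i,j).

Call such a move *regular* if each of its nonempty arms begins with a clear pair. For form 1 with ℓ = 1, also call the move regular if its edge is supplied to R_z by (R3). A regular move meets A only in z, or only in z and z′. We now bound the rate of the remaining moves.

- In form 2, and in form 1 with ℓ ≥ 2, a given pair which is not clear accounts for rate O(η)F_ℓ. There are at most 5|A| such pairs.
- In form 1 with ℓ = 1, an irregular move inserts an edge zu, where u is lone or has a second lone neighbour. Lemma 3.2, applied to the set of lone vertices, shows that there are at most 5M such moves. Each has rate w₁λ ≤ ηsF₁.
- The moves with ℓ edges through any one vertex have total rate at most (k+2)d^k · w_ℓ d^{k/2} ≤ d^{3k}F_ℓ. By (4), the vertices which are not typical account for rate at most ηF_ℓ|A|.

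Every move changes f by O(1). We may therefore calculate as though each vertex of D⁺ carried regular moves of rate exactly sF_ℓ, each edge of D⁺ carried regular moves of rate exactly F_ℓ for every (i,j), and no other moves met A. The rates which this assigns to sites with an atypical vertex are also controlled by (4), since s ≤ d. The total error for moves with ℓ edges is

$$O(\eta)\,F_\ell\,\big(|A|+sM\big).\tag{7}$$

### 5.3 The drift

**Proof of Theorem 5.1.** Switching a path toggles its edges and its two end vertices. We calculate the resulting change in f for regular moves.

A regular move of form 1 removes the site z ∈ D⁺ and makes r_z = ℓ + β. All other regions are untouched, so the minimum belonging to the edge of D⁻ at z remains zero. The change in f is

$$-\beta+\min\{\ell+\beta,\,2+\beta\}=\min\{\ell,2\}.$$

A regular move of form 2 removes the edge zz′ ∈ D⁺. Suppose first that neither end is lone. Then r_z = i + β and r_{z′} = j + β. Each of the edges of D⁻ at z and z′ has an end whose region is untouched, so these edges contribute nothing. The change in f is

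$$-1+\beta+\min\{i,j\}=\gamma+\min\{i,j\}.$$

Now suppose that z is lone, so that z ∈ D⁻. If i ≥ 1 then the term f_z causes a further loss of β + min{i,2}. If i = 0 then the site z is switched on, which loses β. In that case we also have r_z = 0 rather than β, which loses at most another β. So a lone end with an arm of length i costs at most g(i), where

$$g(0)=2\beta,\qquad g(i)=\beta+\min\{i,2\}\quad(i\ge1).$$

The same applies to z′.

We add these contributions over the moves from X and from Y. There are m edges and M vertices in D, and each lone vertex is an end of exactly one edge of D. Also, the sum of min{i,j} over i + j = ℓ − 1 is ⌊(ℓ−1)²/4⌋. Apart from the error (7), the moves with ℓ edges therefore contribute at least F_ℓ times

$$m\Big(\ell\gamma+\Big\lfloor\frac{(\ell-1)^2}{4}\Big\rfloor\Big)+M\Big(s\min\{\ell,2\}-(\ell+1)\beta-\sum_{i=0}^{\ell-1}\min\{i,2\}\Big)$$

to Qf(X) − Qf(Y). Since m ≥ |A|/2 ≥ M/2, this expression is at least

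$$\frac{\gamma|A|}{2}+M\big(B_\ell-(\ell+1)\gamma\big),\tag{8}$$

where

$$B_1=s-2,\qquad B_\ell=2s+\frac12\Big\lfloor\frac{(\ell-1)^2}{4}\Big\rfloor-3\ell+2\quad(\ell\ge2).$$

In particular B₂ = 2(s−2). For every integer x we have ⌊x²/4⌋ ≥ 6x − 36, because (x−12)² ≥ 0. Taking x = ℓ − 1 shows that B_ℓ ≥ 2s − 19 for all ℓ ≥ 2. So in both cases (a) and (b),

$$B_\ell\ \ge\ s-s_*\ \ge\ \zeta s\qquad(1\le\ell\le k).$$

As (ℓ+1)γ ≤ ζ/2, the expression (8) is at least γ(|A| + sM)/2. For large d the error (7) is at most half of F_ℓ times this amount. Hence every length ℓ makes a nonnegative contribution, and keeping only ℓ = 1 gives

$$Qf(X)-Qf(Y)\ \ge\ \frac{w_1\gamma|A|}{4}\ \ge\ \frac{w_1\gamma\delta}{12}\,n .$$

Together with Lemma 5.2, this verifies condition (ii) of Lemma 3.1. Condition (i) is Lemma 3.3, and the theorem follows. □

**Remark 5.1** Each length was treated separately, so the degree required depends only on k and ε, and not on the weights. Case (a) with λ = 1 covers the insert/delete, Luby–Vigoda, Dyer–Greenhill and Jerrum–Sinclair chains for uniformly random matchings. By Remark 2.1, all four mix in O(n log n) steps on the same graphs.

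## 6 Comparing coupling with mixing

We first record what resistance means for two familiar uses of coupling.

**Corollary 6.1** *Suppose that a chain is ξ-resistant, with e^{−ξn} ≤ 1/2, and let T = ⌊e^{ξn}⌋.*

*(i) If path coupling gives contraction by a factor 1 − α per step, with α > 0, in some metric with values in {0, …, K}, then α⁻¹ log(2K) ≥ T.*

*(ii) Coupling from the past, implemented with any independent and identically distributed random maps which realise the transitions of the chain, coalesces within T steps with probability at most e^{−ξn}.*

**Proof.** In (i), path coupling gives a Markovian coupling with Prob[X_T ≠ Y_T] ≤ Ke^{−αT} from every initial pair. From some pair this probability is at least 1/2. In (ii), the backward and forward compositions of T maps have the same law, and the forward images of two states form a Markovian coupling. □

The comparison method of [11, Section 5] deduces rapid mixing of a chain P₁ from that of a chain P₂, using an entrywise inequality P₁ ≥ αP₂. Such an inequality does not transfer an efficient coupling, even when α = 1/2.

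**Corollary 6.2** *Let Δ be a sufficiently large constant and let λ = 2/Δ. On a random Δ-regular graph, let P₁ and P₂ be the transition matrices of 𝓜_{3/2} and 𝓜_{1/4}. Then P₁ ≥ P₂/2, and P₂ has a one-step coupling which contracts the Hamming distance by the factor 1 − 2/((Δ+2)n). Nevertheless, for some ξ > 0, the chain P₁ is a.a.s. ξ-resistant.*

**Proof.** Both chains choose a vertex uniformly at random, and they behave differently only when a drag to this vertex is possible. In that case the first chain drags with the larger probability, and this probability is at most 1/2. Hence P₁ ≥ P₂/2. The contraction factor is the one obtained in the proof of [11, Theorem 3.1]. For c = 2 we have 0.85 < θ < 1, so (1+θ)/(2θ²) < 1.4 and Theorem 4.1 applies. □

**Remark 6.1** For the Dyer–Greenhill chain on line graphs, the order 1/Δ in Theorem 5.1 is best possible, by [11, Theorem 3.1]. We do not claim that the constants 12 and 200, or the bound on the drag ratio in Theorem 4.1, are sharp. The proofs also use the fact that each move is connected and has a weight which does not depend on the surrounding configuration. We leave open whether a chain outside this class, such as a heat-bath chain on bounded blocks, can have an efficient Markovian coupling for uniform matchings on all graphs of any given maximum degree.
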